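\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\C{\mathsf{C}}
\def\eps{\varepsilon}
\def\LCB{\mathrm{LCB}}

\title{Knowing the Loss Sizes Does Not Help in Adversarial Bandits\\ with Unbounded Non-Negative Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zhang showed that one adaptive regret bound for adversarial bandits can be attained with no knowledge of the sizes of the losses, provided that the losses are non-negative. We show that this reflects a general law. Our first result is a black-box doubling trick for quantities that the player cannot observe. Take any high-probability regret bound that is monotone in the losses and attainable when its value is known. The same bound is attainable without that knowledge, at the price of a constant factor, a stricter confidence level for the tuned algorithm, and an additive full-information regret term. The bound may depend arbitrarily on the order of the rounds, and the result covers contextual bandits and feedback graphs. Our second result concerns a player who is shown the entire loss table, after which the adversary may only shuffle it and erase entries. We give a formula for this player's minimax regret on every table, and a parameter-free algorithm that matches it up to logarithmic factors in the number of arms and one maximal loss. Both results fail by polynomial factors for negative losses.
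\end{abstract}

\section{Introduction}
An adversarial bandit algorithm is usually tuned with some measure of how large the losses are, such as their range, sparsity or sum of squares. With full information this is harmless, because the player can watch the measure grow and restart whenever it doubles. With bandit feedback the measure is hidden. Each parameter has therefore been removed by a separate argument, which finds an observable proxy inside the analysis of a particular algorithm \cite{RS13,WL18,TIH23}. Some parameters cannot be removed at all \cite{Lat15,MZ21}.

Chen and Zhang \cite{CZ23} asked whether optimal and adaptive regret is possible with no prior knowledge of the losses. For $n$ arms and unbounded non-negative losses they obtained regret $\widetilde O(\sqrt{n\sum_t\|\ell_t\|_\infty^2})$. For signed losses they needed forced exploration and obtained weaker bounds. This asymmetry suggests a broader question:
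\begin{center}
When losses are \textbf{non-negative}, is \textbf{any} prior knowledge of their sizes worth having?
\end{center}

\begin{table}[t]
\centering
\begin{tabular}{||c|c|c||}
\hline
\textbf{Algorithm} & \textbf{Unbounded} & \textbf{Regret}\\
\hline\hline
\cite{WL18} & No & $\sqrt{nL^\star}+n$\\
\cite{TIH23} & No & $\sqrt{\sum_t\|\ell_t\|_2^2}+n$\\
\cite{HS23,CZ24} & Yes & $\ell_\infty\sqrt{nT}$\\
\cite{CZ23} & Yes & $\sqrt{n\sum_t\|\ell_t\|_\infty^2}$\\
\textbf{\texttt{Audit}} & Yes & $\Phi(\ell)+\sqrt{\sum_t\|\ell_t\|_\infty^2}$\\
\textbf{\texttt{UMAB-IO}} & Yes & $V(\ell)+\ell_\infty$\\
\hline
\end{tabular}
\caption{Guarantees for non-negative losses, omitting logarithms. Here $\Phi$ is any monotone bound that tuned algorithms attain with high probability, and $V(\ell)$ is the minimax regret of a player who is shown the table $\ell$.}
\label{tab}
\end{table}

We show that such knowledge is worth very little. Our contributions are the following; see also Table~\ref{tab}.
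\begin{enumerate}
\item We give a wrapper, \texttt{Audit}, that removes the knowledge of \textbf{any monotone function} of the losses from any algorithm with a high-probability guarantee (Theorem~\ref{thm:audit}). It uses nothing about the function or about the algorithm's analysis. No symmetry, convexity or continuity is required.
\item We give a scale-free algorithm, \texttt{UMAB-IO}, that is \textbf{instance optimal}: on every table it competes with a player who was shown that table (Theorems~\ref{thm:up} and~\ref{thm:low}). The overhead does not depend on $T$ and contains no power of $n$. This matters for unbounded losses, where an additive $n\ell_\infty$ can exceed the optimal regret by a factor of nearly $n$.
\item We show that both results fail for non-positive losses, already with two arms (Proposition~\ref{prop:neg}).
\end{enumerate}

\section{Problem Setup and Related Works}
A \emph{table} is a matrix $\ell=(\ell_{t,k})\in\R_+^{T\times n}$ with $n\ge2$. We write $\ell_\infty=\max_{t,k}|\ell_{t,k}|$, $L_k=\sum_t\ell_{t,k}$, $L^\star=\min_kL_k$ and $(x)_+=\max(x,0)$. A function $\Phi\ge 0$ on tables is \emph{monotone} if lowering entries never increases it. The symbol $O(\cdot)$ hides absolute constants only.

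\paragraph{Multi-armed bandits:} The table is fixed in advance. In round $t$ the player pulls a random arm $k_t$ and sees only $\ell_{t,k_t}$. As in \cite{CZ23}, the regret is $\mathcal R_T(\ell)=\E[\sum_t\ell_{t,k_t}]-L^\star$.

\paragraph{General protocol:} Theorem~\ref{thm:audit} holds in a wider model, with an adaptive adversary and a finite policy set $\Pi$. In round $t$ the adversary announces a context and secretly chooses $\ell_t\in\R_+^n$. The context specifies a vector $x_t^\pi\in[0,1]^n$ for each $\pi\in\Pi$, and a set of available decisions. A decision is a known distribution over pairs $A\subseteq S\subseteq[n]$, so randomization is part of the decision. The player chooses a decision as a function of the context and its past observations, and $(A_t,S_t)$ is drawn from it. The player pays $c_t=\sum_{k\in A_t}\ell_{t,k}$ and sees $A_t$, $S_t$ and $(\ell_{t,k})_{k\in S_t}$. We write $o_{t,k}$ for the probability that $k\in S_t$ under the chosen decision, and
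\[
\mathrm{Reg}=\sum_tc_t-\min_{\pi\in\Pi}\sum_t\langle x_t^\pi,\ell_t\rangle .
\]
Let $H\ge1$ be a known bound on $|A_t|$, $\|x_t^\pi\|_1$ and $|S_t\cap\operatorname{supp}x_t^\pi|$. We have $H=1$ for multi-armed bandits, contextual bandits, and known feedback graphs with self-loops. For semi-bandits, $H$ is the size of an action. For layered MDPs with known transitions, it is the episode length.

\subsection{Related Works}
\paragraph{Scale-free algorithms:} With full information, regret $O(\sqrt{\ln n\sum_t\|\ell_t\|_\infty^2})$ needs no tuning \cite{REGK14}. Scale-free bandits are studied in \cite{HS23,PA22,CZ23,CZ24}, and heavy-tailed bandits in \cite{BCL13,HDH22}. The difference between gains and losses also appears in \cite{KP16,HS23}.

\paragraph{Adaptive algorithms:} Small-loss and sparsity bounds are proved in \cite{AAGO06,ABL18,BCL18,WL18,TIH23,ZZLM26}. The lower bounds of \cite{GL16} concern the worst table with a given value of one statistic, whereas ours applies to each table. Our benchmark follows the order-oblivious instance optimality of \cite{ABC17}. Trimmed second moments play a similar role in mean estimation \cite{DLSV23}.

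\paragraph{Model selection:} In stochastic problems one can discard a base algorithm that violates its promised bound \cite{PDGB20}. In adversarial problems one can combine base algorithms \cite{ALNS17}, but adaptation has a polynomial price in general \cite{Lat15,MZ21}. Theorem~\ref{thm:audit} shows that monotonicity removes this price when the policy set is fixed.

\section{Algorithm and Analysis}
Both algorithms work in stages with geometrically growing budgets. Each stage is \emph{safe}: on every table it ends before its regret greatly exceeds its budget. Each stage is also \emph{live}: when its budget is large enough, it is unlikely to end at all. Non-negativity makes safety possible, because an unobserved loss can only hurt the comparator.

\subsection{Non-negative loss: removing any monotone parameter}
Fix $\delta\in(0,1)$, and put $\iota=\ln(6|\Pi|T^2/\delta)$ and $\delta_0=e^{-82H\iota}$. We say that $\Phi$ is \emph{attainable with tuning} if for every $R>0$ there is an algorithm $\mathsf{Base}_R$ with the following property. Against every adaptive adversary whose table always satisfies $\Phi(\ell)\le R$, it has $\P(\mathrm{Reg}>R)\le\delta_0$.

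For a stage with budget $R$ that starts in round $t_0$, let $\mathcal B=\{2^jR/(H\iota):0\le j\le\lceil\log_2T\rceil\}$. For $b\in\mathcal B$, define
\begin{equation}\label{eq:lcb}
\LCB_t(\pi,b)=b\sum_{s=t_0}^t\sum_{k\in S_s}\ln(1+z_{s,k})-bH\iota,
\qquad z_{s,k}=\frac{x^\pi_{s,k}\,\ell_{s,k}}{b\,o_{s,k}}.
\end{equation}
This is the logarithmically smoothed lower confidence bound on the loss of $\pi$ \cite{Neu15,SAAC24}.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{\texttt{Audit}}
Play arbitrarily until some $c_t>0$, and set $R=2c_t$\;
\For{each stage, starting in round $t_0$}{
Start a fresh copy of $\mathsf{Base}_R$ and simulate rounds $1,\dots,t_0-1$ for it with zero losses\;
\Repeat{$\sum_{s=t_0}^tc_s>23R+\min_\pi\max_{b\in\mathcal B}\LCB_t(\pi,b)$}{
Play the decision of $\mathsf{Base}_R$ in the current round $t$\;
Report $\xi_{t,k}\ell_{t,k}$ to it for $k\in S_t$, where the $\xi_{t,k}\in\{0,1\}$ are independent fair coins\;
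}
$R\leftarrow2\max(R,c_t)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:audit}
Let $\Phi$ be monotone and attainable with tuning. Against every adaptive adversary with non-negative losses, with probability at least $1-\delta$, \texttt{Audit} satisfies
\[
\mathrm{Reg}\le96\Big(\Phi(\ell)+H\sqrt{\iota\sum\nolimits_t\|\ell_t\|_\infty^2}\Big).
\]
\end{theorem}

For $H=1$ the second term is the full-information rate, with no factor $\sqrt n$. In that case the stricter confidence level costs a constant factor for any bound that is polynomial in $\ln(|\Pi|T/\delta)$. For larger $H$, the quantity $\ln(1/\delta_0)$ carries an extra factor $H$.

\paragraph{Proof sketch of Theorem~\ref{thm:audit}}
Safety follows from the validity of \eqref{eq:lcb}. The difficulty is liveness, since $\mathsf{Base}_R$ promised small regret and never promised to pass our test. The coins force it to pass. Imagine an adversary who biases the coins so that the rarely observed losses of $\pi$ are erased more often. By monotonicity, this adversary still respects $\Phi\le R$. For a suitable $b$, the bias is too small to be ruled out at confidence $\delta_0$. Hence $\mathsf{Base}_R$ must also compete with this improved version of $\pi$, whose loss is essentially the lower confidence bound. Appendix~\ref{app:audit} gives the proof.

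\subsection{Non-negative loss: instance optimality}
We return to multi-armed bandits and allow far more prior knowledge than one number. Let $\mathcal M(\ell)$ be the set of tables obtained from $\ell$ by permuting the rounds, permuting the arms, and replacing some entries by zero. Define
\[
V(\ell)=\inf_{\text{algorithms}}\ \max_{\ell'\in\mathcal M(\ell)}\mathcal R_T(\ell'),
\]
where the algorithm may be designed for $\ell$.

A \emph{split} of $\ell$ gives each arm a set $O_k\subseteq[T]$ of outliers and a threshold $\theta_k\ge0$. We measure it by
\[
\omega=\max_k\sum_{t\in O_k}\ell_{t,k},\qquad
\Theta=\sum_k\theta_k,\qquad
Q=\sum_kQ_k,\quad\text{where } Q_k=\sum_{t\notin O_k:\ \ell_{t,k}>\theta_k}\ell_{t,k}^2 .
\]
Let $N(r)=|\{k:L_k\le r\}|$. A number $r>0$ is \emph{admissible} if some split satisfies
\begin{equation}\label{eq:adm}
\max(\ell_\infty,\omega)\le r\qquad\text{and}\qquad(L^\star+r)\Theta+Q\le r^2\max\{1,N(r)\}.
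\end{equation}
Let $\C(\ell)$ be the infimum of the admissible numbers. Thus small losses are charged as in a small-loss bound, and medium losses by their squares. Outliers are charged by a \emph{maximum} over arms rather than a sum.

\texttt{UMAB-IO} pulls arm $1$ until it sees a positive loss, and sets $\lambda$ to twice that loss. Each stage runs \texttt{Search} until it halts and then runs \texttt{Track} until it halts. Both routines receive the losses $y_{t,k}=\min(1,\ell_{t,k}/\lambda)$. A stage is cut short as soon as an observed loss exceeds $\lambda$. After each stage, $\lambda$ becomes twice the maximum of $\lambda$ and the last observed loss. The algorithm stores $O(n)$ numbers, does not know $T$, and is unchanged when all losses are rescaled. Below, $\kappa=2+\ln n$, and $W=\sum_kw_k$ and $F=\sum_k\bar p_k$ always denote current values.

\begin{algorithm}[h]
\DontPrintSemicolon
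\caption{\texttt{Search}}
Set $w_k=1$ for all $k$. Draw independent ranks $g_k$ with $\P(g_k\ge j)=2^{-j}$ for $j=0,1,\dots$\;
\For{level $j=0,\dots,\lfloor\log_2n\rfloor$}{
Set $w_k=0$ whenever $g_k<j$. Set $G=D=0$\;
\While{$D\le G+1$}{
Halt if $W<1/2$. Otherwise pull $k\sim p=w/W$ and receive $y$\;
$a\leftarrow\min(y,p_k)$, \ $w_k\leftarrow w_k-aW$, \ $G\leftarrow G+a$, \ $D\leftarrow D+y-a$\;
}}
\end{algorithm}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{\texttt{Track}}
Set weights $w_k=1$, caps $\bar p_k=1/n$ and margins $\gamma_k=0$. Set $K=\kappa$ and $Y=D=0$\;
\While{$D\le(\kappa+F)/8$}{
If $Y+F>K$, start a new epoch: $K\leftarrow2(Y+F)$ and $\gamma\leftarrow0$\;
Let $p=w/W$ and $q_k\propto(p_k-\gamma_k)_+$. Pull $k\sim q$ and receive $y$\;
$a\leftarrow y/(q_k+y)$, \ $d\leftarrow a(y-\gamma_k)_+$\;
$w_k\leftarrow(1-a)w_k$, \ $\gamma_k\leftarrow\gamma_k+d/K$, \ $Y\leftarrow Y+y$, \ $D\leftarrow D+d$\;
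As long as some arm $i$ has $w_i>\bar p_iW$, halve $w_i$ and double $\bar p_i$\;
}
\end{algorithm}

\begin{theorem}\label{thm:up}
On every table, \texttt{UMAB-IO} has $\mathcal R_T(\ell)=O(\C(\ell)\ln n)$. Moreover, for every split,
\begin{equation}\label{eq:split}
\mathcal R_T(\ell)=O\Big(\sqrt{(L^\star\Theta+Q)\ln n}+(\Theta+\omega+\ell_\infty)\ln n\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:low}
Every table satisfies $\C(\ell)=O(V(\ell)+\ell_\infty\ln n)$.
\end{theorem}

The function $\C$ is monotone and invariant under permutations, so Theorem~\ref{thm:up} also gives $V(\ell)=O(\C(\ell)\ln n)$. Hence $\C(\ell)$ equals $V(\ell)+\ell_\infty$ up to a factor $O(\ln n)$ in each direction.

\begin{corollary}\label{cor}
On every table, \texttt{UMAB-IO} has $\mathcal R_T(\ell)=O(V(\ell)\ln n+\ell_\infty\ln^2n)$.
\end{corollary}

In particular, let $\Phi$ be monotone and invariant under permutations of rounds and arms. Suppose that for each $R$ some algorithm has $\mathcal R_T\le R$ on $\{\Phi\le R\}$. Then $V\le\Phi$, so \texttt{UMAB-IO} attains all such bounds simultaneously, with the overhead in Corollary~\ref{cor}.

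The additive term cannot be dropped. Suppose that an algorithm has $\mathcal R_T\le\alpha V$ on all tables, with $T>2\alpha n$. Let arm $1$ always lose $0$ and the others always lose $1$. Then $V\le n$, because one can abandon each arm at its first positive loss. So in some round the algorithm pulls arm $1$ with probability at least $1/2$. Raise that entry to $M$. The regret becomes at least $M/2-T$, while uniform play shows $V\le T+M/n$. Letting $M\to\infty$ gives $\alpha\ge n/2$.

\paragraph{Proof sketch of Theorem~\ref{thm:up}}
\texttt{Track} is an exponential-weights method with two changes. First, it subtracts a learned margin from each probability, which pays for the variance of the small losses. This is a soft, per-arm version of the truncation in \cite{AAGO06,ABL18}. Second, it penalizes an arm whenever its probability outgrows its cap. The comparator pays only $O(\ln n)$ for these penalties, while the player gains a credit proportional to $F$. This credit covers the outliers of all arms together. The device reverses that of \cite{ALNS17}, which reacts when a probability reaches a new low. \texttt{Search} supplies the factor $N(r)$ by discarding arms at random. Appendix~\ref{app:up} gives the proof.

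\paragraph{Proof sketch of Theorem~\ref{thm:low}}
Let $r$ be inadmissible. If $N(r)\ge1$, we erase the arms with $L_k\le r$ and show that they are hard to find. Otherwise we erase entries at random so that all arms have the same conditional mean, and then perturb one arm as in \cite{ACFS02}. Appendix~\ref{app:low} gives the proof.

\subsection{General loss}
The following trade-off adapts the hidden-gain argument of \cite{HS23}.

\begin{proposition}\label{prop:neg}
Let $n=2$ and $\ell_t=(-1,0)$ for all $t$. Suppose that an algorithm has $\mathcal R_T(\ell)\le\rho$ with $\rho\ge1$, and let $m=\lfloor T/(2\rho)\rfloor$. One can change $m$ entries of arm $2$ to $-T$ so that the resulting table $\ell'$ has $\mathcal R_T(\ell')\ge(m/2-1)T$.
\end{proposition}
\begin{proof}
On $\ell$, arm $2$ is pulled at most $\rho$ times in expectation. Change the $m$ rounds in which it is least likely to be pulled. With probability at least $1/2$ the algorithm sees no changed entry. Its expected gain is thus at most $T+mT/2$, while arm $2$ gains $mT$.
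\end{proof}

This rules out Corollary~\ref{cor} for non-positive losses. Playing uniformly until an entry of the largest magnitude appears, and then staying on that arm, shows $V(\ell)\le1$ and $V(\ell')\le T$. So a guarantee $\mathcal R_T\le\alpha(V+\ell_\infty)$ with $\alpha\ge1$ forces $\alpha=\Omega(\sqrt T)$.

It also rules out Theorem~\ref{thm:audit}. Let $\Phi=0$ on tables whose entries are no larger in magnitude than those of $\ell$, and let $\Phi=T+\sum_t|\ell_{t,1}|$ on all others. This bound is monotone in the magnitudes. It is attained with tuning by always pulling arm $1$ if $R<T$, and arm $2$ otherwise. The theorem with $\delta=T^{-3}$ would give $\rho=\widetilde O(\sqrt T)$ and $\mathcal R_T(\ell')=\widetilde O(T\sqrt m)$. This contradicts the proposition, because $m=\widetilde\Omega(\sqrt T)$.

\section{Examples}
\texttt{UMAB-IO} satisfies all of the following bounds at once.

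\paragraph{Sparse losses:} The split $O_k=\emptyset$, $\theta_k=0$ gives regret $O(\sqrt{\ln n\sum_t\|\ell_t\|_2^2}+\ell_\infty\ln n)$. Up to logarithms this implies Theorem~1 of \cite{CZ23}, and it can be $\sqrt n$ times smaller.

\paragraph{Arms with different scales:} Taking $\theta_k=\max_t\ell_{t,k}$ gives $O(\sqrt{L^\star\Theta\ln n}+\Theta\ln n)$. This is a small-loss bound in which $n\ell_\infty$ is replaced by the sum of the unknown ranges.

\paragraph{Shocks:} Suppose that the losses lie in $[0,1]$, except for one loss of size $M\ge1$ on each arm. Declaring these to be outliers gives $O(\sqrt{nT\ln n}+M\ln n)$. Every earlier bound in Table~\ref{tab}, rescaled where necessary, is at least $M\sqrt n$.

\paragraph{Heavy tails:} Let $p\in(1,2]$, $p'=p/(p-1)$, $a_k=(\sum_t\ell_{t,k}^p)^{1/p}$ and $r=(\sum_ka_k^{p'})^{1/p'}$. Take $\theta_k=0$, and let the outliers be the entries above $h_k=(a_k^p/r)^{1/(p-1)}$. Then $\omega\le r$ and $Q\le r\sum_kh_k=r^2$, so the regret is $O(r\ln n)$ for every $p$. When $a_k^p\le T$, this is the rate $n^{1-1/p}T^{1/p}$ of \cite{BCL13}, up to a logarithm. Here it holds under empirical moment conditions alone.

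\section{Conclusion}
For non-negative losses, the parameter-free guarantee of \cite{CZ23} extends to arbitrary monotone bounds and to instance optimality. Our results do not cover bounds that can grow when a loss is lowered, such as variance or path-length bounds. We leave open whether the logarithms in Corollary~\ref{cor} are needed, and whether Theorem~\ref{thm:audit} extends to guarantees in expectation or to MDPs with unknown transitions.

\begin{thebibliography}{AAGO06}\small
\bibitem[AAGO06]{AAGO06} C. Allenberg, P. Auer, L. Gy\"orfi, G. Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.
\bibitem[ABC17]{ABC17} P. Afshani, J. Barbay, T. Chan. Instance-optimal geometric algorithms. J. ACM, 2017.
\bibitem[ABL18]{ABL18} Z. Allen-Zhu, S. Bubeck, Y. Li. Make the minority great again: first-order regret bound for contextual bandits. ICML, 2018.
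\bibitem[ACFS02]{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem[ALNS17]{ALNS17} A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem[BCL13]{BCL13} S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.
\bibitem[BCL18]{BCL18} S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
\bibitem[CZ23]{CZ23} M. Chen, X. Zhang. Improved algorithms for adversarial bandits with unbounded losses. arXiv:2310.01756.
\bibitem[CZ24]{CZ24} M. Chen, X. Zhang. Scale-free adversarial reinforcement learning. COLT, 2024.
\bibitem[DLSV23]{DLSV23} T. Dang, J. Lee, M. Song, P. Valiant. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. NeurIPS, 2023.
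\bibitem[GL16]{GL16} S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
\bibitem[HDH22]{HDH22} J. Huang, Y. Dai, L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. ICML, 2022.
\bibitem[HS23]{HS23} H. Hadiji, G. Stoltz. Adaptation to the range in $K$-armed bandits. JMLR, 2023.
\bibitem[KP16]{KP16} J. Kwon, V. Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. JMLR, 2016.
\bibitem[Lat15]{Lat15} T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
\bibitem[MZ21]{MZ21} T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
\bibitem[Neu15]{Neu15} G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\bibitem[PA22]{PA22} S. Putta, S. Agrawal. Scale-free adversarial multi armed bandits. ALT, 2022.
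\bibitem[PDGB20]{PDGB20} A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. Preprint, 2020.
\bibitem[REGK14]{REGK14} S. de Rooij, T. van Erven, P. Gr\"unwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
\bibitem[RS13]{RS13} A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
\bibitem[SAAC24]{SAAC24} O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.
\bibitem[TIH23]{TIH23} T. Tsuchiya, S. Ito, J. Honda. Stability-penalty-adaptive follow-the-regularized-leader: sparsity, game-dependency, and best-of-both-worlds. NeurIPS, 2023.
\bibitem[WL18]{WL18} C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
\bibitem[ZZLM26]{ZZLM26} M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861.
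\end{thebibliography}

\appendix
\section{Concentration inequalities}
All sequences below are adapted, and $\E_t$ denotes expectation given the past.

\begin{lemma}\label{lem:conc}
(i) If $\E_te^{X_t}\le1$ for all $t$, then $\P(\exists t:\sum_{s\le t}X_s>x)\le e^{-x}$.

(ii) If $X_t\in[0,\eps]$, then with probability at least $1-e^{-3}$ we have $\sum_{s\le t}X_s\le2\sum_{s\le t}\E_sX_s+3\eps$ for all $t$.

(iii) If $\xi_t\in\{0,1\}$ and $a_t$ is predictable, then for $x,v>0$,
\[
\P\Big(\exists t:\ \sum_{s\le t}a_s(\xi_s-\E_s\xi_s)>x\ \text{ and }\ \sum_{s\le t}a_s^2\le v\Big)\le e^{-2x^2/v}.
\]
\end{lemma}
Part (i) is Ville's inequality. Part (ii) follows from it and $e^u\le1+2u$ on $[0,1]$. Part (iii) follows from it and Hoeffding's lemma.

\section{Proof of Theorem~\ref{thm:audit}}\label{app:audit}
\subsection{Main proof and statement of technical lemmas}
Fix a stage with budget $R$ and condition on the history before it. Call a round $t\ge t_0$ \emph{tame} if
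\[
\Phi(\ell_1,\dots,\ell_t,0,\dots,0)\le R\qquad\text{and}\qquad H^2\iota\sum_{s=1}^t\|\ell_s\|_\infty^2\le R^2 .
\]
The tame rounds form an initial segment. Whether $t$ is tame is determined before $(A_t,S_t)$ is drawn.

Fix $\pi$ and $b$. Put $\eps_{s,k}=z_{s,k}/(1+z_{s,k})$, with $\eps_{s,k}=1$ if $o_{s,k}=0$. Let $g(z)=\ln(1+z)-z/(1+z)$. With $s$ running from $t_0$ to $t$, define
\[
C_t=\sum_sc_s,\qquad M_t=b\sum_s\sum_ko_{s,k}\eps_{s,k},\qquad B_t=\sum_s\sum_{k\in S_s}g(z_{s,k}).
\]
We use two properties of $g$. For $\eps=z/(1+z)$ we have $g(z)=-\ln(1-\eps)-\eps\ge\eps^2/2$. Also $g(2z)\le4g(z)$, because $g'(z)=z/(1+z)^2$.

\begin{lemma}\label{lem:lcb}
With probability at least $1-2e^{-\iota}$, every round $t$ of the stage satisfies
\[
M_t+b(B_t/2-5H\iota)\le\LCB_t(\pi,b)\le\sum_s\langle x_s^\pi,\ell_s\rangle .
\]
\end{lemma}

\begin{lemma}\label{lem:plant}
With probability at least $1-4e^{-\iota}$, every tame round $t$ of the stage with $B_t\le40H\iota$ satisfies $C_t\le M_t+18R$.
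\end{lemma}

There are at most $T$ stages and $|\mathcal B|\le T$. So with probability at least $1-\delta$, both lemmas hold for all stages, all $\pi$ and all $b$. We work on this event.

\textbf{No stage ends in a tame round.} Fix a tame $t$ and a policy $\pi$. Tameness gives $\sum_s\langle x_s^\pi,\ell_s\rangle\le TR$. For the largest $b\in\mathcal B$, the upper bound in Lemma~\ref{lem:lcb} therefore gives $B_t\le TR/b+H\iota\le2H\iota$. We may thus choose the smallest $b\in\mathcal B$ with $B_t\le40H\iota$. Either $b=R/(H\iota)$, or $g(2z)\le4g(z)$ shows that $B_t>10H\iota$. In both cases Lemma~\ref{lem:lcb} gives $\LCB_t(\pi,b)\ge M_t-5R$. By Lemma~\ref{lem:plant}, $C_t\le23R+\LCB_t(\pi,b)$. This holds for every $\pi$, so the stage continues.

\textbf{Summing over stages.} Let $\bar\Phi$ be the expression in parentheses in the theorem. If $R\ge\bar\Phi$, all rounds are tame and the stage never ends. Every payment is at most $\bar\Phi$. Hence every budget, including one set after round $T$, is at most $2\bar\Phi$. The budgets at least double, so they sum to at most $4\bar\Phi$.

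Fix $\pi$. Apart from a round that triggers its end, each stage has regret at most $23R$ against $\pi$, by the stopping rule and Lemma~\ref{lem:lcb}. A triggering round costs at most the next budget, and so does the first round with a positive payment. The loss of $\pi$ in these rounds is non-negative. The total regret is therefore at most $24\cdot4\bar\Phi$. \qed

\subsection{Proof of technical lemmas}
In both proofs we ignore the stopping rule and let the stage run until round $T$.

\subsubsection{Proof of Lemma~\ref{lem:lcb}}
At most $H$ of the numbers $z_{s,k}$ with $k\in S_s$ are non-zero. By the AM--GM inequality,
\[
\E_s\exp\Big(\frac1H\sum_{k\in S_s}\ln(1+z_{s,k})\Big)\le1+\frac1H\E_s\sum_{k\in S_s}z_{s,k}\le\exp\Big(\frac{\langle x_s^\pi,\ell_s\rangle}{bH}\Big).
\]
Lemma~\ref{lem:conc}(i) gives the upper bound, except with probability $e^{-\iota}$.

Next let $X_s=\frac1{4H}\sum_{k\in S_s}\eps_{s,k}\in[0,1/4]$. On this range $e^{-x-x^2}\le1-x$, so $\E_s\exp(\E_sX_s-X_s-X_s^2)\le1$. By Cauchy--Schwarz, $4HX_s^2\le\frac14\sum_{k\in S_s}\eps_{s,k}^2$. Lemma~\ref{lem:conc}(i) now shows that, except with probability $e^{-\iota}$, for all $t$,
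\[
M_t/b\le\sum_s\sum_{k\in S_s}\eps_{s,k}+B_t/2+4H\iota .
\]
The lower bound follows because $\LCB_t(\pi,b)/b=\sum_s\sum_{k\in S_s}\eps_{s,k}+B_t-H\iota$. \qed

\subsubsection{Proof of Lemma~\ref{lem:plant}}
We may assume $\Phi(0)\le R$, since otherwise no round is tame. Let $\P$ be the law of the real process, and let $\widetilde C_t=\sum_s\sum_{k\in A_s}\xi_{s,k}\ell_{s,k}$ be the cost reported to $\mathsf{Base}_R$. Let $\Q$ be the law of the same process with one change: before $(A_s,S_s)$ is drawn, the coins $\xi_{s,k}$ are drawn independently for all $k$, with means $(1-\eps_{s,k})/2$.

\textbf{Step 1: the guarantee under $\Q$.} The numbers $o_{s,k}$ are determined by the history and the context. So under $\Q$, the zero rows before $t_0$ and the rows $(\xi_{s,k}\ell_{s,k})_k$ are produced by a legal adaptive adversary for $\mathsf{Base}_R$. Let this adversary switch to zero rows at the first round that is not tame, or once the regret against $\pi$ has exceeded $R$. By monotonicity its table always has $\Phi\le R$. Hence, except with $\Q$-probability $\delta_0$, all tame $t$ satisfy
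\[
\widetilde C_t\le R+\sum_s\sum_k\xi_{s,k}x^\pi_{s,k}\ell_{s,k}.
\]
The conditional mean of each summand is $b\,o_{s,k}\eps_{s,k}/2$. For tame $t$, the squared coefficients of the coins sum to at most $H\sum_s\|\ell_s\|_\infty^2\le R^2/(H\iota)$. Lemma~\ref{lem:conc}(iii) with $x=7R$ has failure probability $e^{-98H\iota}\le\delta_0$. Thus
\begin{equation}\label{eq:Q}
\Q\big(\exists\text{ tame }t:\ \widetilde C_t>M_t/2+8R\big)\le2\delta_0 .
\end{equation}

\textbf{Step 2: change of measure.} The event in \eqref{eq:Q} does not involve the coins outside the sets $S_s$, and these coins do not affect the play. Remove them from the record. Let $\Lambda_t=d\P/d\Q$ on the remaining record through round $t$. Let $\sigma$ be the first tame round with $\widetilde C_t>M_t/2+8R$ and $\ln\Lambda_t\le81H\iota$. Then
\begin{equation}\label{eq:sigma}
\P(\sigma\le T)=\E_\Q[\Lambda_\sigma\mathbf 1\{\sigma\le T\}]\le2\delta_0e^{81H\iota}\le2e^{-\iota}.
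\end{equation}
An observed coin equal to $1$ contributes $-\ln(1-\eps)=\eps+g(z)$ to $\ln\Lambda_t$. One equal to $0$ contributes $-\ln(1+\eps)\le-\eps+g(z)$. Under $\P$ the coins are fair, and $\cosh\eps\le e^{\eps^2/2}\le e^{g(z)}$. By Lemma~\ref{lem:conc}(i), except with probability $e^{-\iota}$, for all $t$,
\[
\ln\Lambda_t\le B_t+\sum_s\sum_{k\in S_s}(2\xi_{s,k}-1)\eps_{s,k}\le2B_t+\iota .
\]
Together with \eqref{eq:sigma}, this gives $\widetilde C_t\le M_t/2+8R$ for all tame $t$ with $B_t\le40H\iota$, except with probability $3e^{-\iota}$.

\textbf{Step 3: the true cost.} Apply Lemma~\ref{lem:conc}(iii) under $\P$ with $x=R$ and $v=R^2/(H\iota)$. Except with probability $e^{-\iota}$, all tame $t$ satisfy $C_t/2\le\widetilde C_t+R$. The lemma follows. \qed

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
\subsection{Main proof and statement of technical lemmas}
In this section $\eps=1/3000$. All statements are conditional on the history at the start of the routine.

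\begin{lemma}\label{lem:search}
(a) The losses $y$ received by \texttt{Search} sum to at most $5\kappa$.

(b) If $r$ is admissible, $N(r)\ge1$ and $r\le\eps\lambda$, then \texttt{Search} halts with probability at most $1/4$.
\end{lemma}

\begin{lemma}\label{lem:track}
(a) Up to any stopping time, \texttt{Track} satisfies $\E\sum_t(y_{t,k_t}-y_{t,i})\le3\kappa$ for every arm $i$.

(b) If some split has $\ell_\infty,\omega,\Theta\le\eps\lambda$ and $L^\star\Theta+Q\le\eps\kappa\lambda^2$, then \texttt{Track} halts with probability at most $1/4$.
\end{lemma}

Let $\lambda_1,\lambda_2,\dots,\lambda_{\rm last}$ be the successive values of $\lambda$, including one set after round $T$. We always have $\lambda y_{t,k}\le\ell_{t,k}$. Equality holds for the pulled arm, except in a round that cuts a stage short. Such a round costs at most the next value of $\lambda$, and so does the first positive loss. Since the values at least double, parts (a) give
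\[
\mathcal R_T\le(8\kappa+1)\,\E\sum_j\lambda_j\le18\kappa\,\E\lambda_{\rm last}.
\]
Suppose that one of the conditions (b) holds for all $\lambda\ge\lambda^\circ$, where $\lambda^\circ\ge\ell_\infty$. The first value that reaches $\lambda^\circ$ is at most $2\lambda^\circ$. From then on no stage is cut short, and each stage ends, doubling $\lambda$, with probability at most $1/4$. Hence $\E\lambda_{\rm last}\le2\lambda^\circ\sum_{i\ge0}2^i4^{-i}=4\lambda^\circ$, and $\mathcal R_T\le72\kappa\lambda^\circ$.

Lemma~\ref{lem:track}(b) allows $\lambda^\circ=\eps^{-1}\max\{\ell_\infty,\omega,\Theta,\sqrt{(L^\star\Theta+Q)/\kappa}\}$, which proves \eqref{eq:split}. Now let $r$ be admissible. If $N(r)=0$, then $\Theta\le r$ and $L^\star\Theta+Q\le r^2$, so \eqref{eq:split} is $O(r\ln n)$. If $N(r)\ge1$, Lemma~\ref{lem:search}(b) allows $\lambda^\circ=r/\eps$. \qed

\subsection{Proof of technical lemmas}
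\subsubsection{Proof of Lemma~\ref{lem:search}}
(a) Each round multiplies $W$ by $1-a$, and $W\ge1/2$ before every pull. So the values $a$, over all levels, sum to at most $\ln(2n)+1$. In each level the total loss is $G+D\le2G+2$. The overall loss is at most $2(\ln(2n)+1)+2(\log_2n+1)\le5\kappa$.

(b) Write $N=N(r)$ and take a split satisfying \eqref{eq:adm}. Put $\tau_k=(\theta_k+Q_k/r)/\lambda$, so that $\sum_k\tau_k\le\eps N$. Call an entry \emph{large} if $y_{t,k}>\tau_k$. A large entry outside $O_k$ is counted in $Q_k$ and has $\ell_{t,k}>Q_k/r$, so these entries total at most $r$. Including the outliers, the large values $y_{t,k}$ of each arm sum to at most $2\eps$.

Let $j^\star$ be the largest $j$ with $2^j\le N/3$, or $0$ if $N<3$. Then $2^{-j^\star}N\le6$. Consider four events.
\begin{enumerate}
\item Some arm $i$ has $L_i\le r$ and $g_i\ge j^\star$. This fails with probability at most $e^{-3}$. Given the ranks, fix such an arm.
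\item $\sum_{k:g_k\ge j^\star}\tau_k\le1/2$. By Markov's inequality this fails with probability at most $12\eps$.
\item $\sum_{t:k_t=i}y_{t,i}/p_{t,i}\le1/2$. The sum has mean at most $\eps$, so this fails with probability at most $2\eps$.
\item Throughout level $j^\star$, the large losses received in that level sum to at most $G+1/2$.
\end{enumerate}
For the last event, note that weights only decrease. So in one round the increases of the coordinates of $p$ sum to at most $1-W_{\rm new}/W=a$. Within a level we therefore have $\sum_k\max_{s\le t}p_{s,k}\le1+G$. The conditional means of the large losses thus sum to at most $2\eps(1+G)$. By Lemma~\ref{lem:conc}(ii), event 4 fails with probability at most $e^{-3}$.

Suppose that all four events hold. A pull of $i$ multiplies $w_i$ by $(1-y/p_i)_+$, so $W\ge w_i\ge1/2$ in all levels up to and including $j^\star$. An increase of $D$ sets the pulled arm's weight to zero, so it happens at most once per arm. By events 2 and 4, $D\le G+1$ throughout level $j^\star$. Hence the routine never halts. The total failure probability is at most $2e^{-3}+14\eps<1/4$. \qed

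\subsubsection{Proof of Lemma~\ref{lem:track}}
A cap is doubled only when it is below $1$. So the last line of the loop terminates, and $\bar p_k<2$ always. Let $\Gamma=\sum_k\gamma_k$ and $Z=\sum_k(p_k-\gamma_k)_+\in[1-\Gamma,1]$. At each pull $K\ge\max(\kappa,F)$, so $\Gamma\le D/K\le1/4$. Hence $q$ is well defined and $q_k\le\frac43p_k\le\frac43\bar p_k$.

(a) The pulled arm satisfies $p_k=Zq_k+\gamma_k$ and $aq_k=(1-a)y$. The update of $w_k$ therefore lowers $\ln W$ by at least
\[
ap_k=Zy-a(Zy-\gamma_k)\ge y-\Gamma y-d .
\]
Within an epoch the losses $y$ sum to at most $K$, because $Y\le K-1$ before each pull. Also $K\Gamma$ is at most the sum of $d$ over that epoch. Thus the terms $\Gamma y$ sum to at most $D$ overall.

Each halving of $w_i$ lowers $\ln W$ by at least $\bar p_i/2$ and raises $F$ by $\bar p_i$. Altogether,
\[
\ln(n/W)\ge Y-2D+(F-1)/2 .
\]
Let $\widehat Y_i=\sum_{t:k_t=i}y_{t,i}/q_{t,i}$. Halvings preserve $w_i\bar p_i$, and $1-a\ge e^{-y/q_k}$. So $W\ge w_i\ge e^{-\widehat Y_i}/(2n)$. Using $D\le(\kappa+F)/8+1$, we obtain after every round
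\begin{equation}\label{eq:pot}
Y+F/4\le\widehat Y_i+\ln(2n^2)+5/2+\kappa/4\le\widehat Y_i+3\kappa .
\end{equation}
The increments of $\widehat Y_i$ have conditional mean at most $y_{t,i}$, which proves (a).

(b) Put $\tau_k=\theta_k/\lambda$. When $\gamma_k$ changes, it becomes $(1-a/K)\gamma_k+(a/K)y$. By convexity, $(\gamma_k-\tau_k)_+$ then grows by at most $(a/K)(y-\tau_k)_+$. So within each epoch,
\[
\sum_td_t=K\sum_k\gamma_k\le K\Theta/\lambda+\sum_ta_t(y_{t,k_t}-\tau_{k_t})_+ .
\]
Let $i$ be a best arm. The values of $K$ at least double, so by \eqref{eq:pot} they sum to at most $2\max\{\kappa,2(Y+F)\}\le16(\widehat Y_i+3\kappa)$. We use $a\le y/q_k$ outside the outliers and $a\le1$ on them. This gives $D\le D_1+D_2$, where
\[
D_1=\frac{16\Theta}{\lambda}(\widehat Y_i+3\kappa)+\sum_{t\notin O_{k_t},\ y_{t,k_t}>\tau_{k_t}}\frac{y_{t,k_t}^2}{q_{t,k_t}},
\qquad D_2=\sum_{t\in O_{k_t}}y_{t,k_t}.
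\]
The process $D_1$ is non-decreasing. Its final value has mean at most $(16L^\star\Theta+Q)/\lambda^2+48\eps\kappa\le64\eps\kappa$. So it exceeds $\kappa/8$ with probability at most $512\eps$.

The caps never decrease. Hence at any time the conditional means of the increments of $D_2$ sum to at most $\frac43\sum_k\bar p_k\,\omega/\lambda\le\frac43\eps F$. By Lemma~\ref{lem:conc}(ii), with probability at least $1-e^{-3}$ we always have $D_2\le\frac83\eps F+3\eps\le F/8$. The routine thus halts with probability at most $512\eps+e^{-3}<1/4$. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Assume $\ell\ne0$, and let $r\ge300\,\ell_\infty\ln n$ be inadmissible. It suffices to show $V(\ell)\ge r/25600$.

Call arm $k$ \emph{heavy} if $L_k>r$, and \emph{light} otherwise. Some arm is heavy, since otherwise declaring every entry an outlier would make $r$ admissible. Hence $T>r/\ell_\infty\ge200$, and $m=\lfloor T/50\rfloor$ satisfies $m\ge T/100$.

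For a heavy arm, sort the rounds by decreasing loss. Let $O_k$ be the longest initial segment with total loss at most $r$, and let $h_k>0$ be the next loss. The total loss on $O_k$ is at least $r/2$, and $100\le|O_k|\le r/h_k$.

\textbf{The random order.} Draw $s_1,\dots,s_m$ independently and uniformly from $[T]$. Round $t\le m$ uses row $s_t$, with some entries erased, if $s_t$ has not been drawn before. Every other round uses a zero row. The resulting table lies in $\mathcal M(\ell)$.

Call a vector $v\in[0,\ell_\infty]^T$ \emph{depleted} once the indices drawn carry more than half of $\|v\|_1$. If $\|v\|_1\ge r/2$, Markov's inequality for $\exp(\sum_tv_{s_t}/\ell_\infty)$ gives
\begin{equation}\label{eq:dep}
\P(v\text{ is ever depleted})\le\exp\Big(\Big(\frac{e-1}{50}-\frac12\Big)\frac{\|v\|_1}{\ell_\infty}\Big)\le e^{-r/(5\ell_\infty)}\le\frac1{200n}.
\end{equation}

\subsection{The case $N=N(r)\ge1$}
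Use the split $(O_k,h_k)$ for heavy arms and $([T],0)$ for light arms. It has $Q=0$ and $\omega\le r$. Since $L^\star\le r$, inadmissibility gives $2r\sum_{k\text{ heavy}}h_k>r^2N$. Therefore $\sum_{k\text{ heavy}}1/|O_k|\ge N/2$.

The adversary erases the light arms, keeps only the entries in $O_k$ for each heavy arm, and permutes the arms uniformly at random. Let $T_k$ count the pulls of the original arm $k$ in the first $m$ rounds.

Fix a light arm $i$ and a heavy arm $k$. Couple the game with one in which $k$ is also erased. In that game $T_i-T_k$ has mean zero by symmetry. The two games agree unless a positive loss of $k$ is observed, which has probability at most $|O_k|\,\E T_k/T$. Hence
\[
\E T_i\le\E T_k+2m\,|O_k|\,\E T_k/T\le|O_k|\,\E T_k/20 .
\]
Dividing by $|O_k|$ and summing over heavy $k$ gives $\E T_i\le m/(10N)$. So the light arms together receive at most $m/10$ pulls in expectation.

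Apply \eqref{eq:dep} to the kept entries of each heavy arm. In expectation, at least $m/2$ pulls go to a heavy arm that is not yet depleted. Each such pull has conditional mean loss at least $r/(4T)$. The best arm loses nothing, so $V(\ell)\ge mr/(8T)\ge r/800$.

\subsection{The case $N(r)=0$}
Now all arms are heavy and $L^\star>r$. Let $I_k\supseteq O_k$ be the longest initial segment with total loss at most $L^\star$. Its total is at least $L^\star/2$. Let $\theta_k$ be the next loss, or $0$ if there is none. Put
\[
u_k=\sum_{s\in I_k}\ell_{s,k}\min(\ell_{s,k},h_k),\qquad
\eps_{s,k}=\frac{r\min(\ell_{s,k},h_k)}{4u_k}\quad(s\in I_k).
\]
For the split $(O_k,\theta_k)$ we have $u_k\ge Q_k$ and $u_k\ge\theta_kL^\star/2$. Inadmissibility therefore gives $5\sum_ku_k>r^2$. We also have $u_k\ge h_kr/2$, so
\[
\eps_{s,k}\le\frac12,\qquad\sum_{s\in I_k}\eps_{s,k}\ell_{s,k}=\frac r4,\qquad\sum_{s\in I_k}\eps_{s,k}^2\le\frac{r^2}{16u_k}.
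\]
Consider the $2n$ vectors $(\ell_{s,k})_{s\in I_k}$ and $(2\eps_{s,k}\ell_{s,k})_{s\in I_k}$, extended by zero. Let $\tau\le m$ be the last round before which none of them is depleted. By \eqref{eq:dep}, $\E\tau\ge0.99m$. The adversary erases all rounds after $\tau$, and all entries of arm $k$ outside $I_k$. Let $T_k$ count the pulls of $k$ up to round $\tau$.

For $t\le\tau$, let $U_{t,k}\in[L^\star/4,L^\star]$ be the total loss of arm $k$ on the part of $I_k$ not drawn before round $t$. Under the law $\P_0$, the entry of arm $k$ in round $t$ is kept, independently, with probability $\rho_{t,k}=L^\star/(8U_{t,k})\in[1/8,1/2]$. All arms then have conditional mean loss $L^\star/(8T)$.

Choose an arm $j$ with $\E_0T_j\le mu_j/\sum_ku_k$. Under the laws $\P_\pm$, its entry is instead kept with probability $\rho_{t,j}(1\pm\eps_{s_t,j})$. For $t\le\tau$ this moves its conditional mean up or down by at least $\Delta=r/(64T)$. Comparing with arm $j$ under $\P_-$, and with any other arm under $\P_+$, gives for the worst-case regret $\bar{\mathcal R}$ of any algorithm on $\mathcal M(\ell)$
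\begin{equation}\label{eq:two}
2\bar{\mathcal R}\ge\Delta\,(\E\tau-\E_-T_j+\E_+T_j).
\end{equation}

Record the indices $s_t$, the pulled arms, and whether each pulled entry was kept. The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, so $\mathrm{kl}(\rho,\rho(1\pm\eps))\le4\eps^2$ in our range. The index $s_t$ is independent of the arm pulled in round $t$. By the chain rule, on this record,
\[
\mathrm{KL}(\P_0\,\|\,\P_\pm)\le\frac{\E_0T_j}{T}\cdot\frac{r^2}{4u_j}\le\frac{5m}{4T}\le\frac1{40}.
\]
By Pinsker's inequality both total variation distances are below $1/8$. So $\E_-T_j-\E_+T_j\le m/4$, and \eqref{eq:two} gives $V(\ell)\ge\Delta m/4\ge r/25600$. \qed

\end{document}
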